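# Low Rank up to Rare Inputs Is Necessary and Sufficient for Label-Efficient Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Xiang (2024) showed that reconstructive self-supervised learning needs few labels when the redundant part of the representation is nearly low-rank, and suggested that this structure is also necessary. We find the necessary and sufficient condition. For every representation, input distribution and number of classes, an explicit convex program determines the minimax excess risk over the best linear head up to a universal constant. It follows that few labels suffice exactly when the representation is *low-rank up to rare inputs*. If any learner reaches excess risk $\epsilon$ with $n$ labels, then $O(n\epsilon)$ linear features, computable from unlabeled data, preserve all downstream tasks at once. Low rank alone is not necessary, and no condition on the covariance matrix can characterize label efficiency. For logistic heads we prove a second characterization, again for every distribution, which is tight up to a factor $\log n$.

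## 1 Introduction

Reconstructive self-supervised learning (SSL) obtains a representation $\psi(X_1)$ by predicting one part of the data, $X_2$, from another part, $X_1$. A simple head is then fitted to predict a label $Y$. The appeal of the method is that the second step needs few labels. This calls for an explanation, since the dimension $d_2$ of the representation often exceeds the number $n$ of labels.

Lee et al. (2021) gave an explanation based on the conditional independence of $X_1$ and $X_2$ given $Y$. Du and Xiang (2024) then characterized when a linear head recovers $\mathsf E[Y|X_1]$ exactly, and found that the representation may contain an arbitrary redundant component. They proved that few labels suffice if this component is close to rank $s$, as measured by a quantity $\varepsilon_s$. They also read their simulations as evidence that such an approximation is necessary. Their condition for infinitely many labels is two-sided, but their guarantee for finitely many is one-sided. This leaves the following question.

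> *Which representations allow a learner to compete with the best linear head using few labels?*

It is not obvious that the answer should involve rank. Sparse regression needs few samples, although no low-dimensional subspace approximates all sparse vectors. Moreover, class probabilities are bounded, and this constrains a head in ways that the covariance matrix does not record. A feature that is very large on a rare event cannot receive much weight in a head that predicts probabilities well. Such a feature can be discarded before any label is seen. We show that low rank and this effect of rare inputs together account for all label efficiency.

Our contributions are as follows.

1. In Section 3 we determine the minimax excess risk of every representation to within a factor of 103. The only assumption is a finite second moment, and the lower bound applies to all learners.
2. In Section 4 we derive the necessary and sufficient condition, and show that any label-efficient learner can be replaced by a linear compression followed by a linear head. Examples show that $\varepsilon_s$ need not be small and that ridge regression can be arbitrarily suboptimal.
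3. In Section 5 we compute the compression in polynomial time from a finite unlabeled sample.
4. In Section 6 we treat nonlinear heads, a direction raised by Du and Xiang.

### 1.1 Related work

Johnson et al. (2023) and Zhai et al. (2025) identify representations of a given dimension with optimal worst-case approximation error. Njaradi et al. (2026) study the optimal representation size in a high-dimensional asymptotic model, and Luthra et al. (2026) give few-shot upper bounds. We instead fix an arbitrary representation and ask how many labels it requires.

For a known input distribution, minimax rates can be expressed through metric entropy (Benedek and Itai, 1991; Yang and Barron, 1999). This does not say which representations have small entropy. Explicit distribution-dependent rates are known for linear regression with unrestricted coefficients (Mourtada, 2022) and with ellipsoidal constraints (Pathak et al., 2024). Neither setting uses the boundedness of class probabilities. Sabato et al. (2013) characterize margin-error minimization for sub-Gaussian product distributions, and show that the covariance matrix cannot suffice in general.

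Closest in method is the theory of linear estimation under Gaussian noise (Donoho et al., 1990). Linear estimators are nearly minimax over symmetric polytopes and ellitopes, with a loss logarithmic in the number of constraints (Javanmard and Zhang, 2012; Juditsky and Nemirovski, 2018). Neykov (2025) treats type-2 bodies. We borrow from this literature the duality between linear estimators and Gaussian priors. Our problem has one constraint for each possible input, so a loss that depends on the number of constraints would be vacuous.

To avoid that loss we clip the prior, as in the rounding of Charikar and Wirth (2004), and analyze it by the argument of Rietz (1974) for Grothendieck's inequality. Our information bound is a variant of the van Trees inequality (Gill and Levit, 1995). Learned diagonal corrections that suppress localized eigenvectors appear as an algorithmic device in Zhang (2016).

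### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, where $P$ is the law of $X_1$. Operators act on vector-valued functions coordinatewise. A bounded function $w$ also denotes the operator of multiplication by $w$. For a self-adjoint operator $A$, its positive part is $A_+$ and its Hilbert–Schmidt norm is $\|A\|_{\rm HS}$. The $j$th largest eigenvalue of a matrix is $\lambda_j$, taken to be zero when $j$ exceeds the dimension. The letter $Z$ denotes a standard normal variable, and $c,C$ are positive universal constants.

## 2 Problem Formulation: Label Efficiency

Fix the law of $(X_1,X_2)$ and a representation $X=\psi(X_1)\in\mathbb R^{d_2}$ with $\mathsf E|X|^2<\infty$. It may be the ideal reconstruction $\mathsf E[X_2|X_1]$ or the output of a trained network. Let $V\subset L_2(P)$ be the span of the constant function and the coordinates of $X$. Let $d=\dim V$, and let $z=(z_1,\dots,z_d)^\top$ be an orthonormal basis of $V$. Write $\Pi$ for the orthogonal projection onto $V$ and $\Pi^\perp=I-\Pi$.

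As in Du and Xiang (2024), a label with $p+1$ classes is encoded as $Y\in\{0,e_1,\dots,e_p\}\subset\mathbb R^p$. A *task* is a conditional law of $Y$ given $(X_1,X_2)$, and it is *binary* if $Y\in\{0,e_1\}$. Its regression function $\eta=\mathsf E[Y|X_1]$ takes values in $\Delta_p=\mathrm{conv}\{0,e_1,\dots,e_p\}$, so $|\eta|\le1$. The risk of a predictor and the approximation error of linear heads are
$$\mathcal R(\hat\eta)=\|\hat\eta-\eta\|^2,\qquad \mathsf{err}(\eta)=\|\Pi^\perp\eta\|^2 .$$
*Exact matching* means $\mathsf{err}(\eta)=0$. For a subspace $U\subset V$, we define $\mathsf{err}_U(\eta)$ in the same way with $U$ in place of $V$.

A *learner* knows the law of $(X_1,X_2)$, receives $n$ independent copies of $(X_1,X_2,Y)$, and outputs any function $\hat\eta$ of $X_1$. It may be randomized, and it may fine-tune or ignore the representation.

**Definition 1.** For $K\ge1$, the *minimax excess risk* of the representation is
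$$\mathcal E_n(K)=\inf_{\text{learners}}\ \sup_{\text{tasks}}\ \big\{\mathsf E\,\mathcal R(\hat\eta)-K\,\mathsf{err}(\eta)\big\}.$$

The bounds of Du and Xiang have the form "approximation error plus remainder". Thus $\mathcal E_n(1)$ is the smallest remainder that holds in expectation for all tasks. A larger $K$ asks less of the learner on poorly matched tasks. Throughout, we write $\ell=\log(16K)$.

## 3 Minimax Excess Risk of a Representation

**Definition 2.** Let $H_K=I-K\Pi^\perp$. For real $t>0$, define
$$\rho_t(K)=\inf_{w\ge0}\Big\{\mathsf E\,w+\frac1t\big\|(H_K-w)_+\big\|_{\rm HS}^2\Big\},\tag{1}$$
where $w$ ranges over bounded measurable functions of $X_1$.

The quadratic form of $H_K-w$ is nonpositive on $V^\perp$, so $(H_K-w)_+$ has rank at most $d$. The program (1) is convex and involves no labels. For $K=1$ and a finite input space, $H_1=\Pi$ is the hat matrix. The program then measures how cheaply the hat matrix can be dominated by a diagonal matrix plus a matrix of small effective rank.

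**Theorem 1.** *For every representation and all $n,p,K\ge1$,*
$$\frac{7}{256\,\ell}\,\rho_{n/\ell}(2K-1)\ \le\ \mathcal E_n(K)\ \le\ \rho_n(K).$$
*The lower bound already holds for binary tasks. In particular,*
$$\frac{1}{103}\,\rho_n(1)\le\mathcal E_n(1)\le\rho_n(1).$$

The upper bound is attained by an explicit estimator. Given $w$, let $(b_j,\varphi_j)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $(H_K-w)_+$, and set
$$\hat\eta=\sum_j b_j\,\varphi_j\cdot\frac1n\sum_{i=1}^n\varphi_j(X_{1,i})\,Y_i.\tag{2}$$
The choice $w=0$ gives the remainder $d/n$. This recovers the rate $(p+s)/n$ of Du and Xiang for $\varepsilon_s=0$.

For the lower bound, the dual of (1) supplies orthogonal functions whose squares sum to at most one at every input. A Gaussian combination of them is hard to learn, but it is unbounded and so does not define a task. We clip it in a way that rescales its linear component by the same constant at every input. The nonlinear remainder costs nothing when $K=1$, and in general its cost is exponentially small in the clipping level.

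**Remark 1 (the lower bound is local).** Fix an exactly matched $\eta_0$ and $\alpha\in(0,1]$. Suppose that a learner has risk at most $K\,\mathsf{err}+\epsilon$ only on tasks of the form $(1-\alpha)\eta_0+\alpha\eta$. Their labels can be simulated from labels for $\eta$, and their approximation error is $\alpha^2\mathsf{err}(\eta)$. Hence $\mathcal E_n(K)\le\epsilon/\alpha^2$. The lower bound therefore applies, up to the factor $\alpha^2$, in a neighborhood of any matched task.

## 4 Necessary and Sufficient Condition for Label Efficiency

A function $u$ of $X_1$ with values in $[0,1]$ describes a randomized event of probability $\mathsf Eu$. The matrix $T_u=\mathsf E[u\,zz^\top]$ records the fraction of each feature's second moment that this event carries.

**Definition 3.** For $\tau\ge0$ and $\gamma\in(0,1]$, the *trimmed rank* is
$$r(\tau,\gamma)=\min_{0\le u\le1,\ \mathsf Eu\le\tau}\ \#\{j\le d:\lambda_j(T_u)<\gamma\}.$$

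Thus $r(\tau,\gamma)\le s$ means that one event of probability at most $\tau$ carries a fraction $\gamma$ of the second moment of every feature in a subspace of codimension $s$. When $\tau\ll\gamma$ and $s$ is small, we call the representation *low-rank up to rare inputs*. The trimmed rank, like $\mathcal E_n$, is invariant under invertible affine maps of $X$.

**Theorem 2 (necessary and sufficient condition).**

*(a) Sufficiency. There is a subspace $U\subset V$ of dimension $r=r(\tau,\gamma)$ such that every task satisfies*
$$\mathsf{err}_U(\eta)\le\Big(1+\frac2\gamma\Big)\mathsf{err}(\eta)+\frac{2\tau}{\gamma}.$$
*A linear head on $U$ attains expected risk at most $\mathsf{err}_U(\eta)+r/n$.*

*(b) Necessity. If $\mathcal E_n(K)\le\epsilon$ for some $\epsilon>0$, even over binary tasks only, then*
$$r\Big(\frac{74\,\ell\epsilon}{K},\ \frac1{4K}\Big)\le148\,n\epsilon .$$

Let $n^*(K,\epsilon)$ be the least $n\ge1$ with $\mathcal E_n(K)\le\epsilon$. The two parts give
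$$n^*(K,\epsilon)\ge\frac{1}{148\epsilon}\,r\Big(\frac{74\ell\epsilon}{K},\frac1{4K}\Big),\qquad n^*(9K,\epsilon)\le1+\frac2\epsilon\,r\Big(\frac{\epsilon}{16K},\frac1{4K}\Big).$$
For constant $K$, the number of labels is therefore the trimmed rank divided by $\epsilon$, up to constant factors in the parameters.

**Corollary 3 (few labels imply few features).** *If $\mathcal E_n(K)\le\epsilon$ with $\epsilon>0$, there is a single subspace $U\subset V$ with $\dim U\le148n\epsilon$ such that every task, with any number of classes, satisfies*
$$\mathsf{err}_U(\eta)\le9K\,\mathsf{err}(\eta)+592\,\ell\epsilon .$$
*The conclusion holds with $K=1/\delta$ if some learner has expected risk at most $\epsilon$ on all binary tasks with $\mathsf{err}(\eta)\le\delta$, where $0<\delta\le1$.*

Even a very small tolerance $\delta$ to mismatch thus forces all exactly matched tasks to lie near a common low-dimensional subspace. The tolerance enters their distance to it only through $\log(1/\delta)$, and does not enter the dimension.

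### 4.1 Comparison with Low-Rank Redundancy

The quantity $\varepsilon_s$ of Du and Xiang is the minimum of $\mathsf E|X-\hat X|^2/d_2$ over a family of approximations $\hat X$. Each of these takes values in a subspace of dimension at most $p+s$. Hence $\mathsf E XX^\top=I$ implies $\varepsilon_s\ge1-(p+s)/d_2$.

Both examples below have $p=1$ and $\mathsf EXX^\top=I$. Let $X_1=(S,G,\omega)$ have independent components, where $S$ is a uniform sign, $G\sim\mathcal N(0,I_{d_2-1})$ and $\mathsf E\omega^2=1$. Let $X_2$ be $X=A(S,\omega G^\top)^\top$ plus independent centered noise, with $A$ orthogonal. The task $Y=(1+S)/2$ is exactly matched, and $\omega G$ is redundancy of full rank. The calculations are in Appendix C.

**Example 1 (harmless redundancy).** Let $\omega^2=\frac12+\frac1{2q}$ with probability $q<\frac12$, and $\omega^2=\frac12$ otherwise. This models a background whose contrast is occasionally high. Then $r(q,\frac12)\le2$, so
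$$\mathcal E_n(5)\le4q+2/n$$
in every dimension. Now consider any linear head whose slope lies in the span of the labeled feature vectors, such as ridge regression with any penalty. Its expected risk on the task $Y=(1+S)/2$ is at least $1/8$ whenever $n\le(d_2-2)/3$.

**Example 2 (harmful redundancy).** Let $\omega=1$. For $K\ge2$ and $d_2>8K+n$,
$$\frac1{74\,\ell}\le\mathcal E_n(K)\le\frac4{\log K}+\frac2n,\qquad \rho_n(2K-1)\ge\frac12 .$$

The two representations have the same covariance matrix. At $K=5$ and a small constant accuracy, the first needs $O(1)$ labels when $q$ is small, while the second needs $\Omega(d_2)$. Example 2 also shows that the factor $1/\ell$ in Theorem 1 has the right order.

Finally, some tolerance to mismatch is needed for necessity. In Example 2 the exactly matched tasks are functions of $S$. They can be learned at rate $2/n$, although the trimmed rank is large.

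## 5 Finite Sample Analysis

We now replace knowledge of $P$ by $m$ unlabeled inputs, independent of the labeled sample. Write $\hat{\mathsf E}$ for their empirical mean. Let $\hat z$ be the vector $(1,X)$ whitened on the span of this sample, and put $\hat T_u=\hat{\mathsf E}[u\,\hat z\hat z^\top]$ for $u\in[0,1]^m$. Given $\gamma\in(0,1]$, the procedure has three steps.

1. Find a minimizer $\hat u$ of
$$J(u)=\frac1\gamma\,\hat{\mathsf E}u+\frac1n\operatorname{tr}\Big(I-\frac4\gamma\hat T_u\Big)_+,\qquad u\in[0,1]^m .$$
2. Let $\hat U$ be spanned by the features $a^\top\hat z$, where $a$ is an eigenvector of $\hat T_{\hat u}$ with eigenvalue below $\gamma/8$.
3. Fit the labels on $\hat U$ with the least squares variant of Forster and Warmuth (2002).

The first step is a semidefinite program of size polynomial in $m$ and $d$. Only the last step uses labels.

**Theorem 4.** *Suppose that $|z|^2\le\Lambda$ almost surely and $m\ge8\Lambda\gamma^{-1}\log(9d^2n)$. Then, for every task,*
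$$\mathsf E\,\mathcal R(\hat\eta)\le\frac{33}\gamma\,\mathsf{err}(\eta)+32\inf_{\tau\ge0}\Big\{\frac\tau\gamma+\frac{r(\tau,\gamma)}n\Big\}+\frac1n .$$
*In particular, for $\gamma=1/(4K)$,*
$$\mathsf E\,\mathcal R(\hat\eta)\le132K\,\mathsf{err}(\eta)+C\ell\,\mathcal E_n(K)+\frac1n.$$

For constant $K$, this procedure matches, up to constants, the guarantee of any learner with unlimited computation and full knowledge of the unlabeled distribution. The leverage bound $\Lambda$ affects only the number of unlabeled samples.

## 6 Nonlinear Heads

The preceding results cover heads that are linear in their parameters, such as polynomials, by enlarging $V$. We next consider saturating heads. Let $\sigma(t)=1/(1+e^{-t})$, and let
$$\mathcal L_n(b)=\inf_{\text{learners}}\ \sup\ \mathsf E\,\mathcal R(\hat\eta),$$
where the supremum is over binary tasks with $\eta=\sigma(\beta^\top X)$ and $|\beta|\le b$. Large values on rare inputs no longer constrain $\beta$, but those inputs can still be ignored. The relevant quantity is
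$$\pi_n(b)=\inf_{s\ge0,\ 0\le u\le1}\Big\{\frac sn+\mathsf Eu+b^2\lambda_{s+1}\big(\mathsf E[(1-u)XX^\top]\big)\Big\}.$$

**Theorem 5.** *For every representation, $n\ge1$ and $b>0$,*
$$c\,\pi_n(b)\le\mathcal L_n(b)\le C\log(en)\,\pi_n(b).$$
*Moreover, if $\mathcal L_n(b)\le\epsilon$ with $\epsilon>0$, there is an orthogonal projection $Q$ of $\mathbb R^{d_2}$ of rank at most $Cn\epsilon$ such that*
$$\|g(WX)-g(WQX)\|^2\le C\epsilon$$
*for every $k$, every $W\in\mathbb R^{k\times d_2}$ of Frobenius norm at most $b$, and every $1$-Lipschitz map $g:\mathbb R^k\to\Delta_p$.*

Here no tolerance to mismatch is needed. If single logistic units can be learned from few labels, then the representation is low-rank after removing rare inputs. The same few components then preserve all such Lipschitz heads, whatever their width or depth.

Fisher information is too large on saturated inputs for the argument of Theorem 1 to apply. We instead choose the prior by a fixed-point equation related to the scatter estimators of Maronna (1976) and the rescaling of Forster (2002). We then use an entropic Brascamp–Lieb inequality.

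## 7 Discussion

The suggestion that low-rank redundancy is necessary becomes a theorem once rare inputs are taken into account. Since the resulting condition involves no labels, it can be used to compare the label requirements of pretext tasks before annotation.

Our results concern the expected squared error of class probabilities, uniformly over tasks. They do not characterize linear heads under the promise of exact matching with zero tolerance, which Example 2 shows to be a different problem. Nor do they characterize classification error under deterministic labels. We do not know whether the logarithm in Theorem 5 can be removed, and our construction of the projection in that theorem is not algorithmic.

## References

- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 2009.
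- M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.
- K. Du and Y. Xiang. Low-rank approximation of structural redundancy for self-supervised learning. arXiv:2402.06884, 2024.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462, 2012.
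- D. Johnson, A. El Hanchi and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 2018.
- J. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. *NeurIPS*, 2021.
- A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
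- M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.
- V. Njaradi, C. Dominé, R. Swanson, M. Mondelli and A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
- R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.
- R. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 1974.
- S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 2013.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
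- R. Zhai et al. Contextures: representations from contexts. *ICML*, 2025.
- P. Zhang. Robust spectral detection of global structures in the data by learning a regularization. *NeurIPS*, 2016.

## Appendix A. Proof of Theorem 1

### A.1 Technical Lemmas

Call a finite family $f_1,\dots,f_k\in L_2(P)$ *admissible* if it is orthogonal and $\sum_jf_j(x)^2\le1$ for all $x$.

**Lemma 6.** *The supremum over admissible families of*
$$\sum_j\langle f_j,H_Kf_j\rangle-\frac t4\sum_j\|f_j\|^4$$
*equals $\rho_t(K)$.*

*Proof.* For a positive trace-class operator $\Gamma$, set
$$\Psi(\Gamma,w)=\mathsf Ew+\operatorname{tr}\big((H_K-w)\Gamma\big)-\frac t4\|\Gamma\|_{\rm HS}^2 .$$
For fixed $w$, the maximum over $\Gamma$ is the objective in (1). It is attained at $\Gamma=\frac2t(H_K-w)_+$, which lies in $\mathcal G=\{\Gamma\succeq0:\operatorname{tr}\Gamma\le2d/t\}$.

For bounded $M\succeq0$, the map $\Gamma\mapsto\operatorname{tr}(M\Gamma)$ on positive operators is a supremum of weakly continuous partial sums. It is therefore lower semicontinuous in the weak Hilbert–Schmidt topology. In particular, the bounded convex set $\mathcal G$ is weakly compact. Since $H_K-w=K\Pi-(K-1+w)$ and $\Pi$ has finite rank, $\Psi$ is concave and weakly upper semicontinuous in $\Gamma$. It is affine and continuous in $w$. Sion's minimax theorem gives
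$$\rho_t(K)=\sup_{\Gamma\in\mathcal G}\inf_w\Psi(\Gamma,w).$$
By weak duality, allowing all positive trace-class $\Gamma$ does not change the supremum.

Write $\Gamma=\sum_jf_j\otimes f_j$ with orthogonal $f_j$. The terms of $\Psi$ involving $w$ equal $\mathsf E[w(1-\sum_jf_j^2)]$. Their infimum is $0$ if $\sum_jf_j^2\le1$ almost surely, and $-\infty$ otherwise. Passing to finite partial sums and modifying the functions on a null set finishes the proof. ∎

Fix an admissible family $f=(f_1,\dots,f_k)^\top$ and put $v(x)=|f(x)|^2$. For $L>0$, let $\phi(t)=\max\{-L,\min\{L,t\}\}$. Draw $\xi\sim\mathcal N(0,I_k)$ and define
$$F_\xi(x)=\mathsf E_Z\,\phi\big(\xi^\top f(x)+\sqrt{1-v(x)}\,Z\big),\qquad \eta_\xi=\frac12+\frac{F_\xi}{4L}\in\Big[\frac14,\frac34\Big].$$
Given $(X_1,X_2)$, let the binary label have mean $\eta_\xi(X_1)$. Denote the labeled sample by $D$. Put $a=\Pr(|Z|\le L)$ and $\delta=e^{-L^2/2}$, so that $a\ge1-\delta$.

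**Lemma 7.** *We have $F_\xi=a\,\xi^\top f+R_\xi$, where $\mathsf E[\xi R_\xi(x)]=0$ and $\mathsf ER_\xi(x)^2\le\delta v(x)$ for every $x$.*

*Proof.* Let $\chi(t)=\phi(t)-at$. Symmetry and Gaussian integration by parts give $\mathsf E\chi(Z)=\mathsf E[Z\chi(Z)]=0$. Thus $aZ$ is the best linear approximation of $\phi(Z)$, and
$$\mathsf E\chi(Z)^2\le\mathsf E(|Z|-L)_+^2=\sqrt{\frac2\pi}\int_0^\infty t^2e^{-(L+t)^2/2}\,dt\le\delta .$$
The variable $Z'=\xi^\top f(x)+\sqrt{1-v(x)}Z$ is standard normal, and $R_\xi(x)=\mathsf E[\chi(Z')|\xi]$. Hence $\mathsf E[\xi R_\xi(x)]=f(x)\,\mathsf E[Z'\chi(Z')]=0$.

Conditioning on $\xi$ preserves the orthogonality of the Hermite components of $\chi(Z')$, and multiplies the squared norm of the degree-$j$ component by $v(x)^j$. There is no component of degree zero, so $\mathsf ER_\xi(x)^2\le v(x)\delta$. ∎

**Lemma 8.** $\displaystyle \mathsf E\big\|\mathsf E[F_\xi|D]\big\|^2\le\frac n{3L^2}\sum_j\|f_j\|^4 .$

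*Proof.* Fix $x$ with $v(x)>0$, since otherwise $F_\xi(x)=0$. Let $e=f(x)/\sqrt{v(x)}$. Then $F_\xi(x)=g(e^\top\xi)$ for an odd function $g$ with $|g(t)|\le\sqrt{v(x)}\,|t|$. Define
$$h(t)=\exp(t^2/2)\int_t^\infty g(y)\exp(-y^2/2)\,dy .$$
This function is even, satisfies $|h|\le\sqrt{v(x)}$, and solves $th(t)-h'(t)=g(t)$.

Let $q(\xi)$ be the likelihood of the labels given the inputs. It is positive, bounded and Lipschitz in $\xi$. Gaussian integration by parts in the direction $e$ gives
$$\mathsf E[F_\xi(x)|D]=\mathsf E\big[h(e^\top\xi)\,\partial_e\log q(\xi)\,\big|\,D\big].$$
Given $\xi$, the score $\partial_e\log q$ is a sum of $n$ independent centered terms. Also $|\partial_e\eta_\xi|\le|e^\top f|/(4L)$ and $\eta_\xi(1-\eta_\xi)\ge3/16$. By the orthogonality of the $f_j$,
$$\mathsf E(\partial_e\log q)^2=n\,\mathsf E\frac{(\partial_e\eta_\xi)^2}{\eta_\xi(1-\eta_\xi)}\le\frac n{3L^2v(x)}\sum_jf_j(x)^2\|f_j\|^2 .$$
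Jensen's inequality now gives
$$\mathsf E\big(\mathsf E[F_\xi(x)|D]\big)^2\le\frac n{3L^2}\sum_jf_j(x)^2\|f_j\|^2.$$
Integrate over $x$. ∎

### A.2 Proof of the Theorem

*Upper bound.* Let $B=(H_K-w)_+$. The estimator (2) has mean $B\eta$. Since $|Y|\le1$, its variance is at most $\|B\|_{\rm HS}^2/n$. From $0\preceq B\preceq I$ and $B\succeq H_K-w$ we get
$$(I-B)^2\preceq I-B\preceq K\Pi^\perp+w .$$
The squared bias is therefore at most $K\,\mathsf{err}(\eta)+\mathsf E[w|\eta|^2]\le K\,\mathsf{err}(\eta)+\mathsf Ew$. Take the infimum over $w$.

*Lower bound.* Use the prior above with $L^2=2\ell$, so that $\delta=1/(16K)$. Constants belong to $V$, so $\mathsf{err}(\eta_\xi)=\|\Pi^\perp F_\xi\|^2/(16L^2)$. The posterior mean minimizes the Bayes risk. Hence
$$16L^2\,\mathcal E_n(K)\ge\mathsf E\langle F_\xi,H_KF_\xi\rangle-\mathsf E\big\|\mathsf E[F_\xi|D]\big\|^2 .$$
Put $\alpha_1=\sum_j\|\Pi f_j\|^2$ and $\alpha_2=\sum_j\|\Pi^\perp f_j\|^2$. By Lemma 7, the cross terms between $\xi^\top f$ and $R_\xi$ have mean zero. Since $H_K\succeq-(K-1)I$,
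$$\begin{aligned}\mathsf E\langle F_\xi,H_KF_\xi\rangle&\ge a^2\big(\alpha_1-(K-1)\alpha_2\big)-(K-1)\delta(\alpha_1+\alpha_2)\\&\ge\tfrac78\big(\alpha_1-2(K-1)\alpha_2\big)=\tfrac78\sum_j\langle f_j,H_{2K-1}f_j\rangle .\end{aligned}$$
The second line uses $a^2-(K-1)\delta\ge1-(K+1)\delta\ge7/8$ and $a^2+\delta\le7/4$. By Lemma 8 and $1/6\le7/32$,
$$32\ell\,\mathcal E_n(K)\ge\frac78\Big(\sum_j\langle f_j,H_{2K-1}f_j\rangle-\frac n{4\ell}\sum_j\|f_j\|^4\Big).$$
Lemma 6 gives the lower bound. For $K=1$, use $\rho_{n/\ell}\ge\rho_n$ and $(256/7)\log16<103$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

*Theorem 2(a).* Take $u$ attaining the trimmed rank. Rotate $z$ so that $T_u$ is diagonal, with its first $r$ entries below $\gamma$. Let $U=\operatorname{span}(z_1,\dots,z_r)$ and write $\Pi\eta=\sum_j\theta_jz_j$ with $\theta_j\in\mathbb R^p$. Then
$$\gamma\sum_{j>r}|\theta_j|^2\le\mathsf E[u|\Pi\eta|^2]\le2\,\mathsf E[u|\eta|^2]+2\,\mathsf{err}(\eta)\le2\tau+2\,\mathsf{err}(\eta).$$
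Since $\mathsf{err}_U(\eta)=\mathsf{err}(\eta)+\sum_{j>r}|\theta_j|^2$, the first claim follows. For $j\le r$, the estimate $n^{-1}\sum_iz_j(X_{1,i})Y_i$ of $\theta_j$ is unbiased with variance at most $1/n$. This gives the second claim.

*Theorem 2(b).* As $256/7<37$, Theorem 1 provides $w\ge0$ such that $B=(H_{2K-1}-w)_+$ satisfies
$$\mathsf Ew/\ell+\|B\|_{\rm HS}^2/n\le37\epsilon .$$
Put $\kappa=2K-\frac32\ge K/2$ and $u=w/(w+\kappa)$. Then $\mathsf Eu\le74\ell\epsilon/K$.

Let $U\subset V$ correspond to the eigenvalues of $T_u$ below $1/(4K)$. For nonzero $g\in U$, set $f=(1-u)g$ and $q=\langle f,g\rangle$. Then $q>(1-\frac1{4K})\|g\|^2$, and
$$\|\Pi f\|^2\ge\frac{q^2}{\|g\|^2}>\Big(1-\frac1{4K}\Big)q,\qquad\mathsf E[(w+\kappa)f^2]=\kappa q .$$
Since $B-\frac12I\succeq(2K-1)\Pi-(w+\kappa)$,
$$\langle f,(B-\tfrac12I)f\rangle>\Big[(2K-1)\Big(1-\frac1{4K}\Big)-\kappa\Big]q=\frac q{4K}>0 .$$
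The map $g\mapsto f$ is linear and injective, so $B$ has at least $\dim U$ eigenvalues above $1/2$. Thus $\dim U\le4\|B\|_{\rm HS}^2\le148n\epsilon$. ∎

*Corollary 3.* Apply (a) with the parameters supplied by (b). For the last assertion, keep only the first coordinate of the learner's output and clip it to $[0,1]$. On binary tasks this does not increase the risk, and it makes the risk at most $1$. The expected risk is then at most $\mathsf{err}(\eta)/\delta+\epsilon$ on every binary task. ∎

## Appendix C. Details of the Examples

*Example 1.* Take $z=(1,S,\omega G^\top)^\top$ and let $u$ indicate the larger value of $\omega^2$. Then $T_u=\operatorname{diag}(q,q,\frac{1+q}2I)$, and Theorem 2(a) gives the upper bound.

For the lower bound we may take $A=I$. A head with slope $\hat\beta$ has risk at least $|\hat\beta-e_1/2|^2$. Write the labeled design matrix as $[\mathbf S,\mathbf R]$, where $\mathbf S$ is the first column. By the Sherman–Morrison formula, the squared distance from $e_1$ to its row span is $1/(1+\Theta)$, where $\Theta=\mathbf S^\top(\mathbf R\mathbf R^\top)^{-1}\mathbf S$. The mean of an inverse Wishart matrix and $\omega^2\ge1/2$ give
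$$\mathsf E\Theta\le\frac{2n}{d_2-n-2}\le1.$$
By Jensen's inequality, the expected risk is at least $1/8$.

*Example 2.* Here $\Pi\eta=\mathsf E[\eta|S]+\theta^\top G$ with $|\theta|^2\le1/4$. Since $|\eta-\mathsf E[\eta|S]|\le1$, we have $\mathsf{err}(\eta)\ge\Pr(|\theta^\top G|\ge2)$. Recall that $\Pr(|Z|\ge t)\ge\frac12e^{-t^2}$. Thus $|\theta|^2>4/\log K$ implies $\mathsf{err}(\eta)\ge1/(2K)$. In all cases,
$$|\theta|^2\le\frac4{\log K}+\frac K2\,\mathsf{err}(\eta).$$
Estimating only the coefficients of $1$ and $S$ gives the upper bound, because $1+K/2\le K$.

For the lower bound, let $k=d_2-1$ and $f_j=G_j/|G|$. This family is admissible, $\|f_j\|^2=1/k$, and
$$\sum_j\|\Pi^\perp f_j\|^2\le\mathsf E\big(1-|G|/\sqrt k\big)^2\le2/k.$$
Lemma 6 gives $\rho_n(2K-1)\ge1-(4K+n/4)/k\ge1/2$. Now apply Theorem 1.

## Appendix D. Proof of Theorem 4

We use two published results.

First, for any distribution of features in $\mathbb R^s$ and responses in $[-1,1]$, the Forster–Warmuth predictor has expected excess squared loss at most $2s/n$ over the best linear predictor (see Mourtada et al., 2021, Theorem A). The predictor is linear in the responses. Apply the bound to $\varsigma^\top Y$ and average over $\varsigma\in\{\pm1\}^p$. This shows that, given $\hat U$,
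$$\mathsf E\,\mathcal R(\hat\eta)\le\mathsf{err}_{\hat U}(\eta)+2\dim\hat U/n.\tag{3}$$

Second, we use the matrix Chernoff inequalities (Tropp, 2012). Consider the average of $m$ i.i.d. positive semidefinite matrices of size at most $d$ and norm at most $\Lambda$. If their mean is $\succeq\mu I$, the average is $\succeq\frac\mu2I$ except with probability $de^{-m\mu/(8\Lambda)}$. If their mean is $I$, the average is $\preceq2I$ except with probability $de^{-m/(3\Lambda)}$.

Fix $\tau$ and a function $u$ attaining $r=r(\tau,\gamma)$. Let $V'\subset V$ correspond to the eigenvalues of $T_u$ that are at least $\gamma$. Let $\mathcal A$ be the event that
$$\tfrac12I\preceq\hat{\mathsf E}zz^\top\preceq2I\qquad\text{and}\qquad\hat{\mathsf E}[ug^2]\ge\tfrac\gamma2\|g\|^2\ \text{ for all }g\in V' .$$
Then $\Pr(\mathcal A^c)\le3de^{-m\gamma/(8\Lambda)}$. The right side of (3) is always at most $3d$, so $\mathcal A^c$ contributes at most $1/n$ to the expected risk.

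On $\mathcal A$, the matrix $\hat T_u$ has at most $r$ eigenvalues below $\gamma/4$. Hence
$$J(\hat u)\le J(u)\le\hat{\mathsf E}u/\gamma+r/n.$$
Decompose $\Pi\eta=g_1+g_2$ coordinatewise, with $g_1$ in $\hat U$ and $g_2$ empirically orthogonal to $\hat U$. On $\mathcal A$,
$$\|g_2\|^2\le2\,\hat{\mathsf E}|g_2|^2\le\frac{16}\gamma\hat{\mathsf E}[\hat u|\Pi\eta|^2]\le\frac{32}\gamma\big(\hat{\mathsf E}\hat u+\hat{\mathsf E}|\Pi^\perp\eta|^2\big).$$
Also $\dim\hat U\le2\operatorname{tr}(I-4\hat T_{\hat u}/\gamma)_+$. The right side of (3) is therefore at most
$$\mathsf{err}(\eta)+32J(\hat u)+\frac{32}\gamma\hat{\mathsf E}|\Pi^\perp\eta|^2 .$$
Taking expectations proves the first claim. The second follows from Theorem 2(b). ∎

## Appendix E. Proof of Theorem 5

By rescaling $X$, assume $b=1$.

*Upper bound and compression.* Given $u$ and $s$, let $Q$ project onto the top $s$ eigenvectors of $M=\mathsf E[(1-u)XX^\top]$. The squared diameter of $\Delta_p$ is at most $2$, so
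$$\|g(WX)-g(WQX)\|^2\le2\,\mathsf Eu+\mathsf E\big[(1-u)|W(I-Q)X|^2\big]\le2\,\mathsf Eu+\lambda_{s+1}(M).\tag{4}$$
Together with the lower bound proved below, this gives the compression statement.

For $s\ge1$, the class $\{\sigma(\beta^\top QX)\}$ has VC-subgraph dimension $O(s)$. It therefore has an $n^{-1/2}$-net in $L_2(P)$ of log-cardinality $O(s\log(en))$. Least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions has expected risk at most twice the best in the class plus $O(\log(e|\mathcal F|)/n)$ (Györfi et al., 2002, Chapters 7 and 9). Combining this with (4) proves the upper bound. For $s=0$, output $1/2$.

*Lower bound.* Put $N=8n$ and $\lambda=\pi_N(1)/4\ge\pi_n(1)/32$. We may assume $\lambda>0$.

**Step 1: the prior.** Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\lambda]$ and one on $[2\lambda,\infty)$. For $A\succeq0$, let
$$M(A)=\mathsf E\frac{XX^\top}{1+X^\top AX}.$$
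Apply the function $y\mapsto\chi(y)/(Ny)$, taken to be zero at $0$, to the matrix $M(A)$. This defines a continuous map of $\{0\preceq A\preceq I/(N\lambda)\}$ into itself. By Brouwer's theorem it has a fixed point $A$, which commutes with $M=M(A)$.

Set $v(x)=x^\top Ax$ and $u=v/(1+v)$. Then $M=\mathsf E[(1-u)XX^\top]$, and
$$\mu:=\mathsf Eu=\operatorname{tr}(AM)=\frac{\operatorname{tr}\chi(M)}N,\qquad\operatorname{tr}A\le\frac\mu\lambda,\qquad A^{1/2}MA^{1/2}\preceq\frac IN .$$
At most $N\mu$ eigenvalues of $M$ reach $2\lambda$. Thus $4\lambda=\pi_N(1)\le2\mu+2\lambda$, that is, $\mu\ge\lambda$.

Let $\theta\in(0,1)$ be a constant to be chosen, and put $t=\theta\lambda/\mu\le1$. Draw $\beta=\sqrt tA^{1/2}\xi$ with $\xi$ standard Gaussian, so that $\mathsf E|\beta|^2\le\theta$. Given $(X_1,X_2)$, let the label have mean $\sigma(\beta^\top X)$.

Put $u'=tv/(1+tv)$, and $e(x)=A^{1/2}x/\sqrt{v(x)}$ where $v(x)>0$. Points with $v(x)=0$ contribute nothing below. Since $tu\le u'\le u$,
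$$\mathsf Eu'\ge\theta\lambda,\qquad\mathsf E[u'ee^\top]\preceq I/N.\tag{5}$$

Let $F(x)=2\sigma(\beta^\top x)-1=\tanh\big(\sqrt{tv(x)}\,e(x)^\top\xi/2\big)$. This variable is symmetric and satisfies $|F|\le\min\{1,\sqrt{tv}\,|e^\top\xi|\}$. Also $u'\le\min\{1,tv\}\le2u'$. Hence, at each $x$ and for all real $\alpha$,
$$\mathsf E_\xi F^2\ge c_0u',\qquad\mathsf E_\xi F^4\le12u'^2,\qquad\mathsf E_\xi\exp(\alpha F)\le\exp(\alpha^2u').\tag{6}$$
Here $c_0=\mathsf E\tanh^2(Z/2)$, and the first inequality uses the concavity of $\tanh$ on $[0,\infty)$. Put $\mathcal S=\mathsf E\|F\|^2\ge c_0\theta\lambda$.

**Step 2: the Bayes risk.** Let $\nu$ be the posterior law of $\xi$ given the labeled sample $D$, and let $\nu_e$ be the posterior law of $e^\top\xi$. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the standard Gaussian of the appropriate dimension. By (5), the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009) gives
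$$\mathsf E_X\big[u'(X)\,\mathrm{KL}(\nu_{e(X)})\big]\le\mathrm{KL}(\nu)/N.\tag{7}$$

We recall the proof, which also covers a continuum of directions. Let $\varrho_y$ be the density of $\nu$ relative to the Gaussian after time $y$ of the Ornstein–Uhlenbeck flow. Then $\mathrm{KL}(\nu)$ is the integral over $y\ge0$ of the second moment of $\nabla\log\varrho_y$ under the evolved law. The same identity holds for each marginal, whose score is the conditional expectation of $e^\top\nabla\log\varrho_y$ given $e^\top\xi$. Jensen's inequality and (5), applied at each time, yield (7).

The variational formula for relative entropy and the last bound in (6) give $(\mathsf E_\nu F(x))^2\le4u'(x)\,\mathrm{KL}(\nu_{e(x)})$. Therefore
$$\mathsf E\big\|\mathsf E[F|D]\big\|^2\le\frac4N\,\mathsf E\,\mathrm{KL}(\nu)\le\frac{4n}N\,\mathcal S=\frac{\mathcal S}2 .$$
For the second inequality, note that $\mathsf E\,\mathrm{KL}(\nu)$ is the mutual information between $\xi$ and $D$. It is at most the expected relative entropy of the labels with respect to fair coins, and each label contributes at most $F^2$. Every estimator of $F$ thus has Bayes risk at least $\mathcal S/2$.

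**Step 3: the norm constraint.** Suppose that a learner has expected risk at most $\epsilon$ whenever $|\beta|\le1$. Let $\tilde F$ be the projection of $2\hat\eta-1$ onto the ball in $L_2(P)$ with center zero and squared radius $\mathcal S/\sqrt\theta$. Let $\mathcal A$ be the event that $|\beta|\le1$ and $F$ lies in this ball. This event depends only on $\xi$, so
$$\mathsf E\big[1_{\mathcal A}\|\tilde F-F\|^2\big]\le4\epsilon.$$

By Minkowski's inequality and (6), $\mathsf E\|F\|^4\le C_0\mathcal S^2$ with $C_0=12/c_0^2$. Markov's inequality gives $\Pr(\mathcal A^c)\le(1+C_0)\theta$. By Cauchy–Schwarz,
$$\mathsf E\big[1_{\mathcal A^c}\|\tilde F-F\|^2\big]\le\frac{2\mathcal S}{\sqrt\theta}\Pr(\mathcal A^c)+2\mathcal S\sqrt{C_0\Pr(\mathcal A^c)}\le4(1+C_0)\sqrt\theta\,\mathcal S .$$
Choose $\theta=(16(1+C_0))^{-2}$. Step 2 then gives $\mathcal S/2\le4\epsilon+\mathcal S/4$. Hence $\epsilon\ge\mathcal S/16\ge c\,\pi_n(1)$. ∎
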